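# The Quantum Query Complexity of Testing Quasi-Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Majewski and Pippenger showed that $O((n/\varepsilon)\log n)$ queries suffice to test, with bounded error, whether a Boolean function of $n$ arguments is *quasi-symmetric*, that is, a symmetric function of some subset of its arguments. We show that with quantum queries the complexity of this problem is $\Theta(\log n+1/\sqrt\varepsilon)$, for $2^{-n}\le\varepsilon\le 1/500$. The test has one-sided error, and the lower bound allows two-sided error. Classical tests need $\Omega(n)$ queries, so for fixed $\varepsilon$ in this range the saving is exponential. The original test begins by estimating the set of arguments on which the function depends. We show that this step admits no such saving: for $2^{-n/4}\le\varepsilon\le 1/16$, its bounded-error quantum query complexity is $\Theta(n/\sqrt\varepsilon)$.

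## 1. Introduction

Consider a black box that computes a Boolean function $f:\{0,1\}^n\to\{0,1\}$. We are told that it merely counts the 1s among certain of its arguments and looks the count up in a table, but we are told neither the arguments nor the table. How many queries does it take to check this claim?

Functions of this kind are called *quasi-symmetric*, and we write $\mathcal Q$ for the set of them. (Equivalently, $f\in\mathcal Q$ if $f$ is invariant under all permutations of the set $\mathcal J(f)$ of arguments on which it depends.) Let $\Delta(f,g)$ be the fraction of points at which $f$ and $g$ differ, and call $f$ *$\varepsilon$-far* from a set $\mathcal G$ if $\Delta(f,\mathcal G)=\min_{g\in\mathcal G}\Delta(f,g)\ge\varepsilon$. A *test* for quasi-symmetry always answers `yes` if $f\in\mathcal Q$, and answers `no` with probability at least $1-\delta$ if $f$ is $\varepsilon$-far from $\mathcal Q$. A *two-sided test* need only be correct with probability $2/3$ in each of these cases. Throughout, $n\ge2$ and $0<\delta\le1/3$.

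Majewski and Pippenger [M1] gave a test that makes $O((n/\varepsilon)\log(n/\delta))$ queries. The dominant cost is that of a *dependency estimate*. This is a procedure that returns a set $D\subseteq\mathcal J(f)$ such that, with probability at least $1-\delta$, we have $\Delta(f,\mathcal B_D)<\varepsilon$. (Here $\mathcal B_D$ is the set of functions that depend on no argument outside $D$.)

We shall determine how far both results can be improved, for fixed $\delta$, when the box can be queried in superposition. (A *quantum query* is the unitary map $|x,b\rangle\mapsto(-1)^{bf(x)}|x,b\rangle$. It is equivalent to $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. We count queries in the worst case, and operations that do not involve $f$ are free.)

In Section 2 we shall run the binary search of [M1] in superposition and use the state it leaves behind. A classical search yields one member of $\mathcal J(f)$. For quasi-symmetric $f$, the quantum search yields a subset of $\mathcal J(f)$ that contains each member with probability exactly $1/2$, whatever the table may be.

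In Section 3 we shall give a quantum test that makes
$$O\bigl((\log n+1/\sqrt\varepsilon)\log(1/\delta)\bigr)$$
queries. Collecting all of $\mathcal J(f)$ by repeated searches would cost a second factor of $\log n$. The test avoids this factor by using only six searches in its basic step.

In Section 4 we shall prove that every two-sided quantum test makes $\Omega(\log n+1/\sqrt\varepsilon)$ queries, for $2^{-n}\le\varepsilon\le1/500$. We shall also see that, in this range, a test that gives up either adaptivity or superposition needs $n^{\Omega(1)}$ queries.

In Section 5 we shall show that a quantum dependency estimate with fixed $\delta$ takes $\Theta(n/\sqrt\varepsilon)$ queries, for $2^{-n/4}\le\varepsilon\le1/16$. Thus no test that begins with a general dependency estimate can come near the optimum.

Exponential quantum savings in property testing were first obtained by Buhrman, Fortnow, Newman and Röhrig [B7], for a property built from Simon's problem. Hillery and Andersson [H] gave a quantum counterpart of the symmetry test in [M1], but we know of no earlier quantum bound for quasi-symmetry. Atıcı and Servedio [A3] used Fourier sampling to find relevant arguments. Bao, Gao and Yao [B1] have recently determined the quantum complexity of testing juntas. One of their subroutines also recovers several arguments at once from pairs of points with different values.

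The closest work concerns learning. Belovs [B2] studied the problem of finding $\mathcal J(f)$ when $f$ is promised to be a *known* symmetric function of $k$ unknown arguments. He obtained $\Theta(k^{1/4})$ for the exact-half function and $O(k^{1/4})$ for majority. Krivcenko, Nguyen and de Wolf [K2] improved the latter to $\Theta(\log k)$. In our problem the symmetric function is arbitrary and unknown, and the promise is itself what must be checked. Their lower bounds do not transfer directly either, since a test need not identify $\mathcal J(f)$. Techniques that we borrow are credited where they are used.

## 2. Sampling Dependence

This section describes two ways of drawing a random subset of $\mathcal J(f)$. The first is standard, and the second is the basis of our test.

We use amplitude amplification [B6] in the following form. Suppose that a unitary procedure makes $O(1)$ queries and prepares a state $\psi$, and let $\Pi$ project onto the states in which a flag qubit is set. *Amplification with threshold $\alpha$* makes $O(1/\sqrt\alpha)$ queries, and either reports failure or produces exactly the state $\Pi\psi/\|\Pi\psi\|$. It always fails if $\Pi\psi=0$, and it succeeds with probability at least $0.99$ if $\|\Pi\psi\|^2\ge\alpha$. A procedure involving random choices and measurements can be amplified by deferring them.

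Write $F=(-1)^f$, and give real functions on $\{0,1\}^n$ the inner product $\langle G,H\rangle=\mathbb E_x\,G(x)H(x)$. One query prepares $2^{-n/2}\sum_xF(x)|x\rangle$. Applying a Hadamard gate to each qubit and measuring gives a *Fourier sample*: a set $S$ of arguments, drawn with probability $\widehat F(S)^2$. For a set $K$ of arguments, let $A_K$ be the orthogonal projection that averages over the arguments outside $K$. Then
$$\Pr[S\not\subseteq K]=\|F-A_KF\|^2\ge\Delta(f,\mathcal B_K).\tag{2.1}$$
The equality is Parseval's identity. The inequality holds because $|F-A_KF|\ge1$ wherever $F$ differs from the sign of $A_KF$ (the sign of $0$ being taken as $+1$). In particular, $S\subseteq\mathcal J(f)$ with certainty.

Fourier samples can be small: for majority they are usually of bounded size. To obtain large samples we use the dependency search of [M1], in the following form. Suppose that $f$ is not constant, and put
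$$W=\{(x,d)\in\{0,1\}^n\times\{0,1\}^n: f(x)\ne f(x\oplus d)\}.$$
Let $e_k$ denote the point whose only 1 is in position $k$.

*Edge Search:* (0) Given $(x,d)\in W$, define $z_t=x\oplus(d_1,\ldots,d_t,0,\ldots,0)$ for $0\le t\le n$. Set $l:=0$ and $i:=n$, and query $f(x)$. (1) If $i=l+1$, stop. (2) Otherwise put $t=\lfloor(l+i)/2\rfloor$ and query $f(z_t)$. If $f(z_t)=f(x)$, set $l:=t$, and if not, set $i:=t$. (3) Repeat from step (1).

The search makes $O(\log n)$ queries and ends with
$$f(z_{i-1})=f(x)\ne f(z_i),\qquad z_i=z_{i-1}\oplus e_i.$$
We call $i$ the *direction* of $\omega=(x,d)$, the points $z_{i-1}$ and $z_i$ its *ends*, and the pair $(i,f(x))$ its *label*. The direction always lies in $\mathcal J(f)$.

Put $\omega^k=(x\oplus e_k,d)$. We say that the argument $k$ *disturbs* $\omega\in W$ unless $\omega^k$ lies in $W$ and has the same label as $\omega$. Let $\gamma_k$ be the fraction of the elements of $W$ that $k$ disturbs. If $k\notin\mathcal J(f)$, the searches from $\omega$ and $\omega^k$ receive the same answers, so $\gamma_k=0$.

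*Lemma 2.1:* Suppose that $\omega\in W$ has direction $i$ and is not disturbed by $k$. Then $k\ne i$. Moreover, among the four ends of $\omega$ and $\omega^k$ there are two that have different values under $f$ and are carried to each other by exchanging the arguments $i$ and $k$.

*Proof:* Since the labels agree, the ends of $\omega^k$ are $z_{i-1}\oplus e_k$ and $z_i\oplus e_k$, and
$$f(z_{i-1}\oplus e_k)=f(z_{i-1})\ne f(z_i)=f(z_i\oplus e_k).$$
This excludes $k=i$. The four ends therefore form a square in the directions $i$ and $k$, on which $f$ equals the $i$-th argument or its complement. Take the two corners at which the arguments $i$ and $k$ are unequal. ∎

If $f$ is quasi-symmetric and $k\in\mathcal J(f)$, no two such points exist, so $\gamma_k=1$.

Let $|W\rangle$ be the uniform superposition over $W$. To prepare it, start from the uniform superposition over all $(x,d)$, compute the flag $f(x)\oplus f(x\oplus d)$ with two queries, and amplify with threshold $\varepsilon$. The flag is set with probability $2\mu(1-\mu)$, where $\mu=\Pr_x[f(x)=1]$. If $f$ is $\varepsilon$-far from the constants, this is at least $\varepsilon$, and the preparation succeeds with probability at least $0.99$.

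*Search Sample:* (0) Take a copy of $|W\rangle$. (1) Run the edge search reversibly, copy the label to a new register, and run the search backward to clear its workspace. (2) Measure $d$ and the label. (3) Apply a Hadamard gate to each qubit of $x$, measure, and return the set $T$ of positions that contain 1.

An outcome of step (2) determines the set $C$ of those $x$ for which $(x,d)$ lies in $W$ and has the observed label. This outcome has probability $\#C/\#W$, and it leaves the uniform superposition $|C\rangle$ in the first register. Let $X_k$ be the operator that complements the $k$-th qubit. Given the outcome, the probability that $k\in T$ is
$$\frac{1-\langle C|X_k|C\rangle}{2}=\frac{\#\{x\in C:x\oplus e_k\notin C\}}{2\,\#C}.$$
Averaging over the outcomes proves the next lemma.

*Lemma 2.2:* Given $|W\rangle$, a search sample takes $O(\log n)$ queries and satisfies $\Pr[k\in T]=\gamma_k/2$ for every $k$. In particular, $T\subseteq\mathcal J(f)$ with certainty.

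This already has a consequence for learning.

*Corollary 2.3:* If $f$ is promised to be quasi-symmetric and $\varepsilon$-far from the constants, then $\mathcal J(f)$ can be found exactly, with probability at least $1-\delta$, using $O((\log n+1/\sqrt\varepsilon)\log(n/\delta))$ quantum queries.

*Proof:* An attempt to prepare $|W\rangle$ and draw a search sample finds any given member of $\mathcal J(f)$ with probability at least $0.99/2$. Take the union over $O(\log(n/\delta))$ attempts. ∎

## 3. Testing Quasi-Symmetry

We now drop the promise on $f$. The test will look for a failure of symmetry within sets of arguments that are certain to lie in $\mathcal J(f)$.

For a point $z$ and a set $U$ of arguments, a *$U$-shuffle at $z$* applies a uniformly random permutation of $U$ to the coordinates of $z$, and compares the values of $f$ before and after. It *objects* if they differ. Let $\rho(z,U)$ be the probability that it objects. If $f\in\mathcal Q$ and $U\subseteq\mathcal J(f)$, then $\rho(z,U)=0$.

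Let $P_U$ be the orthogonal projection that averages a function over all permutations of $U$. Then
$$\mathbb E_z\,\rho(z,U)=\tfrac12\bigl(1-\langle F,P_UF\rangle\bigr)=\tfrac12\|F-P_UF\|^2.\tag{3.1}$$
This is the *symmetric influence* of Blais, Weinstein and Yoshida [B5]. It is non-decreasing in $U$, because the range of $P_U$ shrinks as $U$ grows.

We need to know that asymmetry in a set can be detected in a random subset of it. The coupling in the following proof is a standard one for block shuffles (see Caputo, Münch and Salez [C1, Section 3.3]).

*Lemma 3.1:* Let $V$ be a random subset of $K$ that contains each pair of elements of $K$ with probability at least $1/2$. Then
$$\mathbb E_V\|F-P_VF\|^2\ge\tfrac12\|F-P_KF\|^2.$$

*Proof:* We may assume that $\#K\ge2$. The operator $M=\mathbb E_VP_V$ is positive semi-definite and satisfies $MP_K=P_KM=P_K$. The left side of the inequality is $\langle F,(I-M)F\rangle$. It therefore suffices to show that the eigenvalues of $M$ on the kernel of $P_K$ are at most $1/2$.

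Let $L(H)$ be the maximum of $|H(x)-H(\tau x)|$ over all points $x$ and all transpositions $\tau$ of two elements of $K$. We have
$$P_VH(x)-P_VH(\tau x)=\mathbb E_\pi\bigl[H(\pi x)-H\bigl((\pi\tau\pi^{-1})\pi x\bigr)\bigr],$$
where $\pi$ is a uniformly random permutation of $V$. This is at most $L(H)$ in absolute value, and it vanishes if $V$ contains both elements moved by $\tau$. Hence $L(MH)\le L(H)/2$. If $H$ is an eigenfunction with $P_KH=0$, then $L(H)>0$, since otherwise $H=P_KH=0$. Its eigenvalue is thus at most $1/2$. ∎

*Quantum Test, Basic Step:*

(0) Given $f$ and $\varepsilon$, try to prepare six copies of $|W\rangle$, with threshold $\varepsilon$. If any attempt fails, return `yes`.

(1) Draw search samples from five of the copies, and let $U$ be their union.

(2) Measure the sixth copy to obtain a uniformly random $\omega\in W$. Find its direction $i$ and its ends by the edge search.

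(3) Amplify, with threshold $\varepsilon/32$, the event that the following *global probe* objects: choose a point uniformly at random, and perform a $U$-shuffle at it.

(4) Amplify, with threshold $\varepsilon/32$, the event that the following *local probe* objects: draw a Fourier sample $S$, choose one of the two ends of $\omega$ at random, and perform an $(S\cup\{i\})$-shuffle at it.

(5) Return `no` if the amplification in step (3) or step (4) succeeded, and `yes` otherwise.

During steps (3) and (4), the set $U$ and the direction and ends of $\omega$ are fixed classical data. Each probe therefore makes only $O(1)$ queries. This is why the costs of searching and of amplifying will add rather than multiply.

The sets $U$ and $S\cup\{i\}$ are always contained in $\mathcal J(f)$. If $f$ is quasi-symmetric, neither probe can object, and the basic step returns `yes`.

Now let $f$ be $\varepsilon$-far from $\mathcal Q$. We claim that the basic step returns `no` with probability at least $1/20$. The constants belong to $\mathcal Q$, so step (0) succeeds with probability at least $0.99^6$. We condition on this event.

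For the analysis only, define
$$K=\{k:\gamma_k\ge1/2\}.$$
The function $A_KP_KF$ depends only on the number of 1s among the arguments in $K$, so its sign is quasi-symmetric. As in (2.1), it follows that $\|F-A_KP_KF\|^2\ge\varepsilon$. The decomposition
$$F-A_KP_KF=(F-A_KF)+A_K(F-P_KF)$$
is orthogonal, and hence
$$\|F-A_KF\|^2+\|F-P_KF\|^2\ge\varepsilon.$$
One of these two terms is at least $\varepsilon/2$.

*First case: $\|F-P_KF\|^2\ge\varepsilon/2$.* By Lemma 2.2, each element of $K$ is missing from $U$ with probability at most $(3/4)^5<1/4$. Lemma 3.1 therefore applies to $V=U\cap K$. The ratio $\|F-P_VF\|^2/\|F-P_KF\|^2$ lies in $[0,1]$ and has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/4$. When this happens, (3.1) and the inclusion $V\subseteq U$ show that the global probe objects with probability at least $\varepsilon/16$.

*Second case: $\|F-A_KF\|^2\ge\varepsilon/2$.* By (2.1), we have $\Pr[S\not\subseteq K]\ge\varepsilon/2$. Let $R(\omega,S)$ be the probability that the local probe objects, given $\omega$ and $S$. It is the average of $\rho(z,S\cup\{i\})$ over the two ends $z$ of $\omega$.

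Fix $S\not\subseteq K$, and choose $k\in S\setminus K$. More than half of the elements of $W$ are not disturbed by $k$, and these fall into pairs $\{\omega,\omega^k\}$. The members of such a pair have a common direction $i$. Lemma 2.1 provides two of their ends, $z$ and $z'$, that have different values and lie in the same orbit under permutations of $S\cup\{i\}$. Every point of this orbit disagrees with exactly one of $z$ and $z'$, so
$$\rho(z,S\cup\{i\})+\rho(z',S\cup\{i\})=1.$$
Thus $R(\omega,S)+R(\omega^k,S)\ge1/2$, and summing over the pairs gives $\mathbb E_\omega R(\omega,S)\ge1/8$.

This holds for every $S\not\subseteq K$. The quantity $\mathbb E_S[R(\omega,S)\mid S\not\subseteq K]$, as a function of $\omega$, therefore lies in $[0,1]$ and has mean at least $1/8$. It is at least $1/16$ for at least a fraction $1/16$ of all $\omega$. For each such $\omega$, the local probe objects with probability at least $\varepsilon/32$.

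In both cases, one of the probes reaches its threshold with probability at least $1/16$. The basic step thus returns `no` with probability at least $0.99^7/16>1/20$, as claimed.

*Quantum Test:* (0) Given $f$, $\varepsilon$ and $\delta$, put $N=\lceil20\ln(1/\delta)\rceil$. (1) Run the basic step $N$ times independently. (2) Answer `no` if some run did so, and `yes` otherwise.

A quasi-symmetric function is always accepted. A function that is $\varepsilon$-far from $\mathcal Q$ is accepted with probability at most $(19/20)^N\le\delta$. This gives our upper bound.

*Theorem 3.2:* For every $0<\varepsilon<1$, quasi-symmetry has a quantum test, with one-sided error, that makes $O((\log n+1/\sqrt\varepsilon)\log(1/\delta))$ queries.

*Proof:* Each of the $N$ basic steps consists of eight amplifications, costing $O(1/\sqrt\varepsilon)$ queries each, and six searches, costing $O(\log n)$ queries each. ∎

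Unlike the test in [M1], this test need not produce a classical witness when it answers `no`. It knows that the sampled arguments lie in $\mathcal J(f)$, but it may hold no pairs of points that show this.

## 4. Bounding Tests from Below

We turn to showing that both terms in Theorem 3.2 are needed. All our estimates of distance rest on two observations. First, if $h\in\mathcal Q$ and $j\ne k$, then $h$ is invariant under at least one of three maps: complementing $x_j$, complementing $x_k$, and exchanging $x_j$ with $x_k$. (If neither complementation preserves $h$, both arguments lie in $\mathcal J(h)$.) We call such a map a *symmetry of $h$ at $\{j,k\}$*. Second, if a bijection $\sigma$ of $\{0,1\}^n$ preserves $h$, the triangle inequality gives
$$\Delta(f,h)\ge\tfrac12\Delta(f,f\circ\sigma).\tag{4.1}$$

For $w\in\mathbb R^n$ and $\theta\in[0,1)$, put
$$a(x)=n^{-1/2}\sum_{k=1}^nw_k(2x_k-1),$$
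and let $f_{w,\theta}(x)$ be 1 if $a(x)>\theta$ and 0 otherwise. We choose $\theta$ uniformly, and choose the weights independently in one of two ways.

- In the *positive ensemble*, $w_k$ is $0$ or $1$, each with probability $1/2$.
- In the *negative ensemble*, $w_k$ is $3/4$ with probability $4/5$, and $-1/2$ with probability $1/5$.

In both, $\mathbb E\,w_k=\mathbb E\,w_k^2=1/2$. Chen, Servedio and Tan [C2] used threshold functions with two matching moments in this way against non-adaptive classical tests of monotonicity. The random threshold $\theta$ will let us handle adaptive quantum tests.

Every function in the positive ensemble is quasi-symmetric.

*Lemma 4.1:* A function from the negative ensemble is $(1/500)$-far from $\mathcal Q$ with probability $1-o(1)$ as $n\to\infty$.

*Proof:* With probability $1-o(1)$ there are $m=\lfloor n/6\rfloor$ disjoint pairs of arguments, each having one weight $3/4$ and one weight $-1/2$. Fix such a $w$, any $\theta$, and any $h\in\mathcal Q$. Choose a symmetry of $h$ at each pair, and let $\sigma$ be their product. For uniformly random $x$, put
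$$X=\frac{a(x)+a(\sigma x)}2,\qquad Y=\frac{a(x)-a(\sigma x)}2.$$
Then $f_{w,\theta}(x)\ne f_{w,\theta}(\sigma x)$ whenever $|X-\theta|<1/5<|Y|$.

Since $a(x)$ and $a(\sigma x)$ have the same distribution, $X$ and $Y$ are uncorrelated. They have mean zero, and their variances sum to at most $9/16$. Each unpaired argument contributes at least $1/(4n)$ to the variance of $X$, and each pair contributes at least $1/(4n)$ to that of $Y$. Thus $\operatorname{Var}X\ge1/6$ and, for large $n$, $\operatorname{Var}Y\ge1/25$.

The vector $(X,Y)$ is a sum of independent vectors of length $O(n^{-1/2})$, one for each pair and one for each unpaired argument. By the central limit theorem, replacing $X$ and $Y$ with independent normal variables of the same variances changes the probability of our event by $o(1)$. (This is uniform in $w$, $\theta$ and $\sigma$, since $\theta$ is bounded and the variances lie in a compact interval of positive numbers.)

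For normal variables, $\Pr[|Y|>1/5]>0.31$. After standardization, the condition $|X-\theta|<1/5$ defines an interval of length at least $1/2$ whose left end lies in $[-1/2,2]$. Its probability is at least that of $[2,5/2]$, which exceeds $0.016$. Since $0.31\cdot0.016>1/250$, the lemma follows from (4.1). ∎

Consider an algorithm that makes $r$ rounds of $p$ simultaneous queries. (The usual model has $p=1$, and a non-adaptive algorithm has $r=1$.) Its states are
$$\psi_{t+1}=V_{t+1}\,\mathcal O\,\psi_t\qquad(0\le t<r),$$
where the unit vector $\psi_0$ and the unitaries $V_t$ do not depend on $f$. A basis state $z$ specifies queries $(x^1,b^1),\ldots,(x^p,b^p)$ and the contents of a workspace, and $\mathcal O$ multiplies it by $(-1)^{\sum_l b^lf(x^l)}$.

We shall show that, even with knowledge of $w$, an algorithm with few rounds cannot bring $a(x^l)$ very close to $\theta$. This is a form of the quantum lower bound for ordered search (see Ambainis [A1]). Our proof is a dyadic version of the fact that multiplication by the indicator of a half-line is bounded on Sobolev spaces of order less than $1/2$ (see Strichartz [S]).

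Fix $w$, and regard $\psi_t$ as a vector-valued function of $\theta$, with $\|\psi\|^2=\int_0^1\|\psi(\theta)\|^2\,d\theta$. A *cell of level $j$* is an interval $[s2^{-j},(s+1)2^{-j})\subseteq[0,1)$, with $s$ an integer. Let $E_j$ average over these cells, so that $E_j\psi$ is the function nearest to $\psi$ that is constant on each of them.

For a basis state $z$, let $N_j(z)$ be the union of the cells of level $j$ that contain a point within $2^{-j}$ of one of $a(x^1),\ldots,a(x^p)$. Its measure is at most $3p\,2^{-j}$. Let $\Pi_j$ be the projection that multiplies the $z$-coordinate of a function by the indicator of $N_j(z)$, for every $z$.

*Lemma 4.2:* Put $B=15\sqrt p$. For all $0\le t\le r$ and $j\ge0$,
$$\|\psi_t-E_j\psi_t\|\le B^t2^{-j/4}\qquad\text{and}\qquad\|\Pi_j\psi_t\|\le(B-1)B^t2^{-j/4}.$$

*Proof:* The first inequality holds for $t=0$, since $\psi_0$ does not depend on $\theta$. Suppose that it holds for some $t$ and all $j$.

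Put $\phi_0=E_0\psi_t$, and for $i\ge1$ put $\phi_i=E_i\psi_t-E_{i-1}\psi_t=E_i(\psi_t-E_{i-1}\psi_t)$. Then $\|\phi_i\|\le B^t2^{-(i-1)/4}$ for all $i\ge0$. Each coordinate of $\phi_i$ is constant on cells of level $i$, so its squared modulus is everywhere at most $2^i$ times its squared norm. Hence
$$\|\Pi_j\phi_i\|\le\sqrt{3p}\;2^{-(j-i)/2}\|\phi_i\|.$$
From $\psi_t=\phi_0+\cdots+\phi_j+(\psi_t-E_j\psi_t)$ we obtain
$$\|\Pi_j\psi_t\|\le\Bigl(\sqrt{3p}\;2^{1/4}\sum_{i=0}^j2^{-(j-i)/4}+1\Bigr)B^t2^{-j/4}\le(13\sqrt p+1)B^t2^{-j/4}.$$
This gives the second inequality for $t$.

The $z$-entry of $\mathcal O$ is constant on every cell of level $j$ outside $N_j(z)$. The function $V_{t+1}\mathcal O(I-\Pi_j)E_j\psi_t$ is therefore constant on all cells of level $j$. Its distance from $\psi_{t+1}$ is
$$\|\psi_t-(I-\Pi_j)E_j\psi_t\|\le\|\Pi_j\psi_t\|+\|\psi_t-E_j\psi_t\|\le B^{t+1}2^{-j/4}.$$
This gives the first inequality for $t+1$. ∎

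The lemma allows us to smooth the oracle. Fix a smooth real function $g$ with $g(s)=0$ for $s\le-1$ and $g(s)=1$ for $s\ge1$. Put $j=\lfloor(\log_2n)/8\rfloor$ and $\eta=2^{-j}$. Let $\widetilde{\mathcal O}$ be the diagonal unitary whose $z$-entry is
$$\prod_{l=1}^p\exp\Bigl(\pi\sqrt{-1}\;b^l\,g\bigl((a(x^l)-\theta)/\eta\bigr)\Bigr),$$
and let $\tilde\psi_t$ be the states obtained by using it in place of $\mathcal O$. The two $z$-entries agree for $\theta\notin N_j(z)$, so
$$\|\psi_{t+1}-\tilde\psi_{t+1}\|\le\|\psi_t-\tilde\psi_t\|+2\|\Pi_j\psi_t\|.$$
By Lemma 4.2, we get $\|\psi_r-\tilde\psi_r\|\le2B^r\eta^{1/4}$. Let $\alpha(w)$ and $\tilde\alpha(w)$ be the probabilities of answering `yes` with the two oracles, averaged over $\theta$. For every $w$,
$$|\alpha(w)-\tilde\alpha(w)|\le4B^r\eta^{1/4}=O(B^rn^{-1/32}).\tag{4.2}$$

We compare the means of $\tilde\alpha$ in the two ensembles by Lindeberg's replacement method. Put $q=pr$. For fixed $\theta$, the smoothed probability of `yes` is a matrix element of a product of operators of norm at most 1. Of these, $2q$ depend on $w$, namely the single smoothed queries and their adjoints. Since $|\partial a(x)/\partial w_k|=n^{-1/2}$, the $s$-th derivative of each with respect to $w_k$ has norm at most $(c/(\eta\sqrt n))^s$ for $s\le3$, where $c$ depends only on $g$. Leibniz's rule gives, for all $w\in\mathbb R^n$,
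$$\left|\frac{\partial^3\tilde\alpha}{\partial w_k^3}\right|\le\left(\frac{2cq}{\eta\sqrt n}\right)^3.$$

Change the distributions of $w_1,\ldots,w_n$, one at a time, from the positive to the negative ensemble. At the $k$-th change, expand $\tilde\alpha$ to second order about $w_k=0$. The weights are independent and bounded, and their first two moments agree, so only the remainder contributes. The total change in the mean of $\tilde\alpha$ is therefore
$$O(n\cdot q^3\eta^{-3}n^{-3/2})=O(q^3n^{-1/8}).\tag{4.3}$$

Suppose now that the algorithm is a two-sided test with $\varepsilon\le1/500$. By Lemma 4.1, the means of $\alpha$ in the two ensembles differ by at least $1/3-o(1)$. By (4.2) and (4.3), either $B^r=\Omega(n^{1/32})$ or $pr=\Omega(n^{1/24})$. Since $B\le(2p)^4$ and $pr\le(2p)^r$, in both cases
$$r\log(2p)=\Omega(\log n).\tag{4.4}$$

It remains to obtain the term $1/\sqrt\varepsilon$. Suppose that $2^{-n}\le\varepsilon\le1/500$, and put $m=\lfloor\log_2(1/\varepsilon)\rfloor$. For each non-constant string $v\in\{0,1\}^m$, let $f_v$ be the indicator of the subcube on which $(x_1,\ldots,x_m)=v$. Choose $j$ and $k$ with $v_j\ne v_k$. For any $h\in\mathcal Q$, a symmetry of $h$ at $\{j,k\}$ carries this subcube to a disjoint one, so (4.1) gives $\Delta(f_v,h)\ge2^{-m}\ge\varepsilon$.

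A two-sided test must thus distinguish the zero function from all the $f_v$. In doing so it decides whether a string of $2^m-2$ bits contains no 1 or exactly one 1. By Bennett, Bernstein, Brassard and Vazirani [B3], this takes $\Omega(2^{m/2})$ quantum queries. Together with (4.4), this completes the proof of our lower bound.

*Theorem 4.3:* For $2^{-n}\le\varepsilon\le1/500$, every two-sided quantum test for quasi-symmetry makes $\Omega(\log n+1/\sqrt\varepsilon)$ queries. If it is non-adaptive, it makes $n^{\Omega(1)}$ queries.

To measure the quantum saving, we record a classical bound. It is a direct application of the method of Blais, Brody and Matulef [B4].

*Proposition 4.4:* For $\varepsilon\le1/8$, every two-sided classical test for quasi-symmetry makes $\Omega(n)$ queries.

*Proof:* Two parties hold subsets of $\{1,\ldots,n-3\}$. Let $w_k\in\{0,1,2\}$ be the number of these subsets that contain $k$, and put $w_{n-2}=w_{n-1}=w_n=1$. Let $f(x)=1$ exactly when $\sum_kw_kx_k\equiv0\pmod3$. The parties can answer a query by exchanging four bits. If their sets are disjoint, then $f\in\mathcal Q$.

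Otherwise $w_k=2$ for some $k$. Let $h\in\mathcal Q$, and let $\sigma$ be a symmetry of $h$ at $\{k,n\}$. It changes the residue of the sum whenever $x_k\ne x_n$. The term $x_{n-2}+x_{n-1}$ takes each residue with probability at least $1/4$, independently of the other arguments. Hence $\Delta(f,f\circ\sigma)\ge1/4$, and $f$ is $(1/8)$-far from $\mathcal Q$ by (4.1).

A test thus yields a bounded-error protocol for set disjointness, which requires $\Omega(n)$ bits even with shared randomness [K1]. ∎

## 5. Estimating Dependence

Corollary 2.3 finds $\mathcal J(f)$ quickly when $f$ is quasi-symmetric and far from constant. In this last section we show that a dependency estimate for general $f$ is much more expensive. The upper bound is the method of Atıcı and Servedio [A3] with amplification, as described by Montanaro and de Wolf [M2].

*Quantum Dependency Estimate:* (0) Set $D:=\emptyset$, and put $N=2n+2\lceil\log_2(1/\delta)\rceil$. (1) Do the following $N$ times: amplify, with threshold $\varepsilon$, the event that a Fourier sample $S$ is not contained in $D$, and on success measure $S$ and add its elements to $D$. (2) Return $D$.

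We always have $D\subseteq\mathcal J(f)$. By (2.1), as long as $\Delta(f,\mathcal B_D)\ge\varepsilon$, an iteration enlarges $D$ with probability at least $0.99$. If this inequality still holds at the end, then it held throughout, and at least $N/2$ iterations failed. This has probability at most $2^N(0.01)^{N/2}\le\delta$. The number of queries is $O((n+\log(1/\delta))/\sqrt\varepsilon)$.

For the lower bound, we assume only that the conditions $D\subseteq\mathcal J(f)$ and $\Delta(f,\mathcal B_D)<\varepsilon$ hold together with probability at least $2/3$. Let $2^{-n/4}\le\varepsilon\le1/16$, and choose powers of two $m$ and $M$ with
$$\frac n8<m\le\frac n4,\qquad\frac1{32\varepsilon}<M\le\frac1{16\varepsilon}.$$
Use $\log_2(mM)\le n/2$ arguments to encode an address $(i,u)$, with $1\le i\le m$ and $1\le u\le M$. Call $m$ of the remaining arguments $y_1,\ldots,y_m$. For $s\in\{0,1,\ldots,M\}^m$, let $f_s$ take the value $y_i$ if $u=s_i$, and the value 0 otherwise. Then $f_s$ depends on $y_i$ exactly when $s_i\ne0$.

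Regard the presence of $y_i$ in $D$ as a guess that $s_i\ne0$, and its absence as a guess that $s_i=0$. If $D$ omits $t$ of the $y_i$ on which $f_s$ depends, then $\Delta(f_s,\mathcal B_D)\ge t/(2mM)$. A successful estimate therefore makes fewer than $m/8$ wrong guesses. For every $s$, the expected number of wrong guesses is thus at most $(2/3)(m/8)+m/3=5m/12$.

Choose the $s_i$ independently, each being 0 with probability $1/2$ and otherwise uniform in $\{1,\ldots,M\}$. The preceding bound becomes
$$\sum_{i=1}^m\bigl(\Pr[y_i\in D\mid s_i\ne0]-\Pr[y_i\in D\mid s_i=0]\bigr)\ge\frac m6.\tag{5.1}$$

We apply the adversary method of Ambainis [A2]. Let $\psi_t(s)$ be the state after $t$ queries to $f_s$, and let $s^{i,u}$ be $s$ with its $i$-th entry replaced by $u$. Put
$$\Phi_t=\sum_{i=1}^m\mathbb E_{s,u}\bigl|\langle\psi_t(s^{i,0}),\psi_t(s^{i,u})\rangle\bigr|,$$
where $u$ is uniform in $\{1,\ldots,M\}$. Initially $\Phi_0=m$. If the probabilities of a measurement outcome in two pure states differ by $\beta$, their inner product has modulus at most $\sqrt{1-\beta^2}\le1-\beta^2/2$. By (5.1) and convexity, the final value of $\Phi_t$ is at most $m-m/72$.

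Let $\Pi_{i,u}$ project onto the queries with address $(i,u)$, and put $\Pi_i=\sum_u\Pi_{i,u}$. The oracles for $s^{i,0}$ and $s^{i,u}$ differ only at this address, so
$$\Phi_t-\Phi_{t+1}\le2\sum_i\mathbb E_{s,u}\,\|\Pi_{i,u}\psi_t(s^{i,0})\|\,\|\Pi_{i,u}\psi_t(s^{i,u})\|.$$
The events $s_i=0$ and $s_i\ne0$ each have probability $1/2$, and $\sum_i\|\Pi_i\psi_t(s)\|^2=1$. Consequently
$$\sum_i\mathbb E_{s,u}\|\Pi_{i,u}\psi_t(s^{i,0})\|^2=\frac1M\sum_i\mathbb E_s\bigl[\|\Pi_i\psi_t(s)\|^2\bigm|s_i=0\bigr]\le\frac2M$$
and
$$\sum_i\mathbb E_{s,u}\|\Pi_{i,u}\psi_t(s^{i,u})\|^2\le\sum_i\mathbb E_s\bigl[\|\Pi_i\psi_t(s)\|^2\bigm|s_i\ne0\bigr]\le2.$$
The Cauchy–Schwarz inequality gives $\Phi_t-\Phi_{t+1}\le4/\sqrt M$. The number of queries is therefore at least $m\sqrt M/288=\Omega(n/\sqrt\varepsilon)$, which establishes our last theorem.

*Theorem 5.1:* For fixed $\delta\le1/3$ and $2^{-n/4}\le\varepsilon\le1/16$, the quantum query complexity of estimating the dependency set is $\Theta(n/\sqrt\varepsilon)$. The lower bound holds even if the estimate, when it fails, may return arguments outside $\mathcal J(f)$.
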